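# A Tight Hardness Result for Generalized Gauss Inequalities under Linear Unimodality

Claude

*Autonomous unpublished manuscript*

**Abstract** The worst-case probability that a random vector with known first and second moments leaves a polytope is the value of a semidefinite program. This remains true under star-unimodality about a point of the polytope, but the gain from that assumption fades in high dimensions. We ask whether Gauss's factor 4/9 can be recovered by requiring every one-dimensional projection to be unimodal. Mean and mode are zero, and the polytope is symmetric about zero. When the Chebyshev bound is at most 1/3, the known semidefinite programs approximate the new worst-case probability within a factor of 9/4. We prove that achieving any smaller constant factor is NP-hard under randomized reductions. We also study random polytopes in dimension $n$, for isotropic covariance and small tail probabilities. There the improvement factor passes from 4/9 to 1 when the number of facets crosses the order $n\log n$.

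## 1 Introduction

For a real random variable $\xi$ with mean zero and variance $\sigma^2$, Chebyshev's inequality gives $\mathbb P(|\xi|\ge1)\le\sigma^2$. Gauss's inequality lowers the right hand side to $\frac49\sigma^2$ if $\xi$ is unimodal about zero. The multivariate counterparts of these bounds are the values of the problem

$$\sup_{\mathbb P\in\mathscr P}\ \mathbb P(\xi\notin\Xi), \tag{P}$$

where $\Xi\subseteq\mathbb R^n$ is a polytope and the ambiguity set $\mathscr P$ encodes moment and shape information.

Vandenberghe et al. [16] expressed (P) as a semidefinite program (SDP) when only two moments are known. Van Parys, Goulart and Kuhn [14] did the same for $\alpha$-unimodal distributions with mode in $\Xi$. The role of $4/9$ is then played by

$$c_\alpha=\Big(\frac{2}{\alpha+2}\Big)^{2/\alpha}.$$

Later work treats conditional value-at-risk [15], linear chance constraints [11] and balls [1].

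The choice of $\alpha$ involves a conflict. Nondegenerate normal distributions are admitted only if $\alpha\ge n$, where $\alpha=n$ corresponds to star-unimodality, and $c_n$ tends to 1. *Linear unimodality* [6, 7], one of the alternatives named in [14], appears to resolve this conflict. It requires each linear functional of $\xi$ to be unimodal. It holds for all symmetric log-concave distributions, and it retains the factor $4/9$ for a slab in any dimension. For symmetric distributions and a single functional, the sharp bound follows from the projection property of Yu et al. [17]. We know of no earlier complexity result for general polytopes. The hardness results of Bertsimas and Popescu [2] concern higher moments or support constraints.

We determine how well (P) can be approximated under linear unimodality, for symmetric polytopes whose Chebyshev bound is at most $1/3$. The SDPs of [14, 16] achieve the factor $9/4$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method achieves a smaller constant.

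The reduction starts from Håstad's theorem on linear equations [9]. Encoding a constraint system in a subspace whose spread-out vectors look Gaussian is an idea of [8, 4]. Tensor powers are a standard way of amplifying sparsity gaps; see [3]. Exceptional projections of Gaussian point clouds are studied in [12].

*Notation:* The Euclidean norm is $\|\cdot\|$, and $\mathbf 1\{\cdot\}$ is an indicator. A subscript on $\mathbb E$ or $\mathbb P$ names the variable being averaged. A character of a vector space over $\mathbb F_2$ is a function $(-1)^\ell$ with $\ell$ linear. "With high probability" means with probability tending to 1 as the instance grows.

## 2 Generalized Gauss inequalities under linear unimodality

Throughout, the confidence region is an intersection of slabs,

$$\Xi=\{\xi\in\mathbb R^n:\ |a_i^\top\xi|<1\ \ \forall i=1,\dots,k\}. \tag{1}$$

Let $\alpha\ge1$. The set $\mathscr P_\alpha$ of $\alpha$-unimodal distributions with mode 0 consists of the laws of $U^{1/\alpha}\zeta$, where $U$ is uniform on $[0,1]$ and independent of $\zeta$ [6, Theorem 3.5].

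**Definition 1 (Linear $\alpha$-unimodality)** The set $\mathscr L_\alpha$ contains the distributions under which $\theta^\top\xi$ is $\alpha$-unimodal with mode 0 for every $\theta\in\mathbb R^n$. Linear unimodality is the case $\alpha=1$.

Fix mean zero and covariance $S$. Let $B(S)$, $B_\alpha(S)$ and $L_\alpha(S)$ be the values of (P) over all distributions, over $\mathscr P_\alpha$ and over $\mathscr L_\alpha$, respectively. The first two are the SDP values of [16] and [14]. All three are monotone in $S$, because missing covariance can be supplied by mixing in a symmetric member of $\mathscr P_1$ with arbitrarily small weight.

**Proposition 1** *If $B(S)\le1/3$, then $c_\alpha B(S)\le B_\alpha(S)\le L_\alpha(S)\le B(S)$.*

*Proof* Since $\mathscr P_\alpha\subseteq\mathscr L_\alpha$, only the first inequality needs an argument. Take a distribution feasible for $B(S)$ that leaves $\Xi$ with probability $\lambda>0$. Let $\zeta$ follow its conditional law outside $\Xi$. With probability $\lambda c_\alpha(\alpha+2)/\alpha\le1$, put $\xi=\pm c_\alpha^{-1/2}U^{1/\alpha}\zeta$ with a random sign. Otherwise put $\xi=0$. Both $\mathbb EU^{2/\alpha}$ and $\mathbb P(c_\alpha^{-1/2}U^{1/\alpha}\ge1)$ equal $\alpha/(\alpha+2)$. Hence $\xi$ has covariance at most $S$ and leaves $\Xi$ with probability at least $c_\alpha\lambda$. □

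Our main result is that the two ends of this interval cannot be told apart efficiently.

**Theorem 1 (Tight hardness)** *Fix $\alpha\ge1$ and $\varepsilon\in(0,(1-c_\alpha)/2)$. For every sufficiently small fixed rational $\sigma>0$, the following problem is NP-hard under randomized polynomial-time reductions with bounded error. Given a bounded polytope* (1) *and $S\succ0$, both rational and satisfying $|B(S)/\sigma^2-1|\le\varepsilon$, distinguish between*

$$L_\alpha(S)\le(c_\alpha+\varepsilon)\sigma^2\qquad\text{and}\qquad L_\alpha(S)\ge L_1(S)\ge(1-\varepsilon)\sigma^2 .$$

**Corollary 1** *On instances with $B(S)\le1/3$, the SDP value $\hat L=B(S)$ satisfies $L_\alpha(S)\le\hat L\le c_\alpha^{-1}L_\alpha(S)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm gives this guarantee with a smaller constant. For linear unimodality the constant is $9/4$.*

Both ends of the interval also occur for typical polytopes.

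**Theorem 2 (Random polytopes)** *For $\alpha\ge1$ and $\varepsilon>0$ there are $\sigma_0,c,C>0$ with the following property. Let $a_1,\dots,a_k$ be independent $N(0,I/n)$ vectors, where $Cn\le k\le e^{\sqrt n}$. Let $S=\sigma^2I/n$ with $0<\sigma\le\sigma_0$. With high probability, $|B(S)/\sigma^2-1|\le\varepsilon$ and*

1. *$|L_\alpha(S)/\sigma^2-c_\alpha|\le\varepsilon$ if $k\le cn\log n$;*
2. *$|L_\alpha(S)/\sigma^2-1|\le\varepsilon$ if $k\ge Cn\log n$.*

Section 3 develops upper and lower certificates for $L_\alpha$. Section 4 applies them to random polytopes, and Section 5 proves Theorem 1. Section 6 discusses extensions and limitations.

## 3 Certificates

A projection fails to be unimodal if it has an isolated bump in its tail. Such a bump can be covered by a small heavy-tailed component, at a cost in variance for each dyadic scale at which bumps occur. Lemma 1 shows that covering does not pay when there are many scales. Lemma 2 shows that it is almost free when there are few.

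### 3.1 Upper bounds

**Lemma 1** *For $\alpha\ge1$ and $\delta\in(0,1)$ there are $\eta,C_1>0$ with the following property. Let $p,\mu\in(0,1)$ and $\Lambda\ge1$ satisfy $\log(\mu/p)\ge C_1\Lambda$. Let $\theta$ be a random vector on a finite probability space, and let $E_1,\dots,E_k$ be events of probability $p$. Suppose that for every fixed $\xi\in\mathbb R^n$,*

- (T1) $\mathbb E(\theta^\top\xi)^2\le\Lambda p\|\xi\|^2$;
- (T2) $\mathbb E[(\theta^\top\xi)^2\mathbf 1_A]\le(1+\eta)p\|\xi\|^2$ *for all events $A$ of probability at most $\mu$;*
- (T3) $\mathbb E[(|\theta^\top\xi|-|a_i^\top\xi|)^2\mid E_i]\le\eta\|\xi\|^2$ *for all $i$.*

*Then $L_\alpha(S)\le(c_\alpha+\delta)\operatorname{Tr}S$ for all $S\succeq0$.*

*Proof* We first construct a test function. Elementary calculus gives

$$\int_0^w(\mathbf 1\{z\ge1\}-c_\alpha z^2)z^{\alpha-1}\mathrm dz\le0\qquad\forall w\ge0. \tag{2}$$

Put $c=c_\alpha+\delta/2\ge4/9$, and choose $\delta'\in(0,1/4)$ with $c(1-2\delta')^2>c_\alpha$. Take a smooth even function between $\mathbf 1\{|z|\ge1-\delta'\}$ and $\mathbf 1\{|z|\ge1-2\delta'\}$, and subtract $cz^2$. Multiply by a smooth even cutoff with values in $[0,1]$ that equals 1 for $2z_0\le|z|\le2$ and vanishes unless $z_0\le|z|\le3$. For small $z_0>0$, the result $\varphi$ satisfies

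$$\varphi(z)\ge\mathbf 1\{|z|\ge1-\delta'\}-cz^2\mathbf 1\{|z|\ge z_0\}. \tag{3}$$

It also satisfies $\int_0^w\varphi(z)z^{\alpha-1}\mathrm dz\le0$ for all $w\ge0$. For $w\in[1-2\delta',2]$ this follows from (2), rescaled, and the slack in $c$. Outside this interval $\varphi(w)\le0$. Thus $\varphi$ has nonpositive expectation under every univariate $\alpha$-unimodal law.

Fix $\xi$. Let $Z=\pm\theta^\top\xi$ with an independent random sign, and let $Y_r$ be the sum of $r$ independent copies of $Z$. Define $\Phi_r(\xi)=\mathbb E\varphi(Y_r)/(rp)$. Each realization of $Y_r$ is linear in $\xi$, so $\Phi_r$ has nonpositive expectation under every member of $\mathscr L_\alpha$.

Let $r$ be a power of two in $[1/(\mu z_0^2),\,4/(9\Lambda p)]$. Put $u_r=r\Lambda p\|\xi\|^2$ and $M=\max\{\|\varphi\|_\infty,\|\varphi^{(4)}\|_\infty\}$. We claim that

$$\Phi_r(\xi)\ge\mathbf 1\{\xi\notin\Xi\}-\Big(c(1+\eta)+\frac{\eta}{\delta'^2}+M\Lambda\min\{u_r,u_r^{-1}\}\Big)\|\xi\|^2 . \tag{4}$$

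If $u_r>1$, then $c\|\xi\|^2\ge1$ and $\Phi_r(\xi)\ge-M/(rp)$, which gives (4).

Suppose that $u_r\le1$. The function $g(y)=\mathbb E\varphi(y+Z)-\varphi(y)$ satisfies $|g''|\le M\,\mathbb EZ^2/2$. Since $\mathbb E\varphi(Y_r)=\sum_{j=0}^{r-1}\mathbb Eg(Y_j)$, Taylor's formula and (T1) yield

$$|\mathbb E\varphi(Y_r)-r\,\mathbb E\varphi(Z)|\le Mu_r^2.$$

Moreover, $\mathbb P(|Z|\ge z_0)\le u_r/(rz_0^2)\le\mu$, so (T2) applies to this event. If $\xi\notin\Xi$, then (T3) gives $\mathbb P(|Z|\ge1-\delta')\ge p(1-\eta\|\xi\|^2/\delta'^2)$. Together with (3), these estimates prove (4).

Average (4) over the $T$ admissible values of $r$, and note that $\sum_r\min\{u_r,u_r^{-1}\}\le4$. For large $C_1$ we have $T\ge C_1\Lambda/2$. For small $\eta$ and large $C_1$, the averaged coefficient of $\|\xi\|^2$ is therefore at most $c_\alpha+\delta$. Taking expectations in $\xi$ completes the proof. □

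### 3.2 Lower bounds

Let $0<\delta\le1/30$, and assume that

$$\big|\|a_i\|^2-1\big|\le\delta\qquad\forall i. \tag{5}$$

Let $(v,a)$ be a random pair with finitely many values, where $a\in\{a_1,\dots,a_k\}$. Put $\Sigma=\mathbb Eaa^\top$ and $s_v(\theta)=\mathbb E[(\theta^\top a)^2\mid v]^{1/2}$. For $\sigma\le1$ we have

$$B(S)\le(1+\delta)\operatorname{Tr}S,\qquad B(\sigma^2\Sigma)\ge(1-\delta)^2\sigma^2 . \tag{6}$$

The first bound is Markov's inequality. The second comes from mixing $\pm a/(1-\delta)$ with 0.

Fix a smooth probability density $h$ supported on $[1+3\delta,1+4\delta]$, and define $K(z)=z^{-2}h'(1/|z|)$ with $K(0)=0$. This function is smooth and vanishes unless $1/2\le|z|\le1$. Let $U$ now have density $h$. For any independent $Z$, the density $f_0$ of $U|Z|$ on $(0,\infty)$ satisfies

$$z^2f_0'(z)=\mathbb EK(Z/z). \tag{7}$$

Scale mixtures of centered normal laws are unimodal, so $\mathbb EK(Z)\le0$ whenever $Z$ is centered normal.

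**Lemma 2** *Suppose that $\Omega:[0,\infty)\to[0,\infty)$ is nondecreasing and*

$$\int_0^\infty\Omega(u)u^{-3}\mathrm du\le\delta,\qquad \mathbb EK(\theta^\top a)\le\mathbb E\,\Omega(s_v(\theta))\quad\forall\theta .$$

*Then $L_1(\sigma^2\Sigma)\ge(1-23\delta)\sigma^2$ whenever $\sigma^2\le\delta^3$.*

*Proof* Let $\mu_0$ be the law of $\pm Ua$. Given $v$, let $G$ be centered normal with covariance $\mathbb E[aa^\top\mid v]$. Define

$$\mu_1=\sum_{j\in\mathbb Z}3\,\Omega(2^{-j})\operatorname{Law}(2^jG).$$

Monotonicity gives $\sum_j3\cdot4^j\Omega(2^{-j})\le8\delta$. Thus $\mu_0+\mu_1$ has second-moment matrix $c_0\Sigma$ with $1\le c_0\le1+20\delta$. Put $\lambda=\sigma^2/c_0$. Let $\xi$ be symmetric and infinitely divisible, with Lévy measure $\lambda(\mu_0+\mu_1)$ and no Gaussian part. Its covariance is $\sigma^2\Sigma$.

Fix $\theta$, and let $f_0,f_1$ be the densities on $(0,\infty)$ of the images of $\mu_0,\mu_1$ under $|\theta^\top\cdot|$. Let $\phi$ be the standard normal density, and put $t_j=z/(2^js_v(\theta))$. Omitting the terms with $s_v(\theta)=0$, we obtain

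$$-z^2f_1'(z)=\mathbb E_v\sum_j6\,\Omega(2^{-j})\,t_j^3\phi(t_j)\ \ge\ \mathbb E_v\,\Omega(s_v(\theta)/z).$$

Here we kept only the term with $t_j\in[1,2)$, for which $6t_j^3\phi(t_j)\ge1$. By (7) and the hypothesis at $\theta/z$, the sum $f_0+f_1$ is nonincreasing. A symmetric infinitely divisible law whose Lévy density is nonincreasing on $(0,\infty)$ is unimodal about 0 (Medgyessy's theorem; see [13, §54]). Hence $\xi$ is linear unimodal.

With probability $\lambda e^{-\lambda}$, exactly one jump $\pm Ua$ comes from $\mu_0$, and $U\|a\|^2\ge1+\delta$. The independent contribution $\xi'$ of $\mu_1$ satisfies $\mathbb P(|a^\top\xi'|>\delta\mid a)\le2\sigma^2/\delta^2\le2\delta$. Therefore $\mathbb P(\xi\notin\Xi)\ge\lambda e^{-\lambda}(1-2\delta)\ge(1-23\delta)\sigma^2$. □

### 3.3 Gaussian matrices

Put $K_0=\max\{\|K\|_\infty,\|K''\|_\infty\}$. The next proof is a blockwise version of the comparison argument of Chevet and Gordon.

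**Lemma 3** *Let $\Psi$ be block diagonal with $\nu\le\sqrt D$ blocks of size $D\times\beta D$, whose entries are independent $N(0,1/D)$. Assume that $\rho=\sqrt\beta+D^{-1/9}\le1/2$. Let $x$ be a random vector on a separate finite probability space with $\mathbb Exx^\top=I$, and fix $\mu,R>0$. For $D$ above an absolute constant, each of the following holds with probability at least $1-e^{-\sqrt D}$.*

- (a) *All singular values of $\Psi$ lie in $[1-\rho,1+\rho]$.*
- (b) *If every block of $x$ always has squared norm $D$, then $\mathbb E_x[(x^\top\Psi\zeta)^2\mathbf 1_A]^{1/2}\le((3\mu)^{1/4}+\rho)\|\zeta\|$ for all $\zeta$ and all events $A$ of probability at most $\mu$.*
- (c) *$\mathbb E_xK(x^\top\Psi\zeta)\le11K_0\rho R^2$ for all $\|\zeta\|\le R$.*

*Proof* Part (a) follows from [5, Theorem II.13] and a union bound. For any fixed convex 1-Lipschitz function $J$, we show that

$$J(\Psi\zeta)\le\mathbb E_\Psi J(\Psi\zeta)+\rho\qquad\forall\,\|\zeta\|\le1 \tag{8}$$

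fails with probability $o(e^{-\sqrt D})$.

Write $J(y)=\sup_{\|u\|\le1}\{u^\top y-J^*(u)\}$, and fix the block norms $r_j=\|\zeta_j\|$. With independent standard normal $g_j,g_j',g_j''$ of suitable dimensions, consider the processes

$$\sum_j\big(\sqrt D\,u_j^\top\Psi_j\zeta_j+g_j\|u_j\|r_j\big)\qquad\text{and}\qquad\sum_j\big(r_ju_j^\top g_j'+\|u_j\|\zeta_j^\top g_j''\big).$$

Their variances agree. At two indices $(u,\zeta)$ and $(\tilde u,\tilde\zeta)$, the covariance of the first exceeds that of the second by

$$\sum_j(\|u_j\|\|\tilde u_j\|-u_j^\top\tilde u_j)(r_j^2-\zeta_j^\top\tilde\zeta_j)\ge0.$$

Apply Slepian's inequality with index-dependent thresholds [10, §3.3], and remove the $g_j$ by Jensen's inequality. This gives

$$\mathbb E\sup_\zeta J(\Psi\zeta)\le\mathbb EJ\big((r_jg_j')_j/\sqrt D\big)+\mathbb E\max_j\|g_j''\|/\sqrt D .$$

The first term equals $\mathbb EJ(\Psi\zeta)$, and the second is at most $\sqrt\beta+\sqrt{2\log(\nu)/D}$. By Gaussian concentration, the supremum exceeds its mean by $D^{-1/8}$ with probability at most $e^{-D^{3/4}/2}$. Take a union bound over a $D^{-1/8}$-net of the vectors $(r_j)$, with at most $(3D^{1/8})^\nu$ points. By (a), passing to arbitrary $(r_j)$ costs at most $3D^{-1/8}$. This proves (8).

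For (b), take $J(y)=\max_A\mathbb E_x[(x^\top y)^2\mathbf 1_A]^{1/2}$. For fixed $x$ and unit $\zeta$, the variable $x^\top\Psi\zeta$ is standard normal. Hölder's and Jensen's inequalities give $\mathbb EJ(\Psi\zeta)\le(3\mu)^{1/4}$.

For (c), the function $J(y)=\mathbb E_xK(x^\top y)+K_0\|y\|^2$ is convex. Its gradient has norm at most $9K_0R$ on the ball of radius $3R$. Apply (8), rescaled, to the supremum of its tangent planes at points of that ball. Finally use $\mathbb EJ(\Psi\zeta)\le K_0\|\zeta\|^2$ and $\|\Psi\zeta\|^2\ge(1-2\rho)\|\zeta\|^2$. □

Both applications of Lemma 2 use the function

$$\Omega_0(u)=K_0\big(\mathbf 1\{u>R/2\}+\min\{11\rho R^2,\,2^{14}u^4\}\big).$$

Its integral against $u^{-3}$ is $K_0(2/R^2+2^7R\sqrt{11\rho})$. We fix $R$, and then $\rho_0\le1/2$, so that this is at most $\delta/2$ for all $\rho\le\rho_0$. Both constants depend only on $\delta$.

## 4 Random polytopes

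*Proof of Theorem 2* Choose $\delta$ small relative to $\varepsilon$, and let $\sigma_0^2=\delta^3$. Use Lemma 3 with one block, $D=k$ and $\beta=n/k$, writing $a_i=\beta^{-1/2}\Psi^\top e_i$. For a uniformly random $i$, put $a=a_i$ and $x=\sqrt k\,e_i$.

Condition (5) holds with high probability because $k\le e^{\sqrt n}$. For large $C$ and $n$ we have $\rho\le\min\{\delta,\rho_0\}$. Then $\Sigma=\Psi^\top\Psi/n$ satisfies $S\succeq(1+\delta)^{-2}\sigma^2\Sigma$, and (6) gives $B(S)=(1+O(\delta))\sigma^2$.

Suppose that $k\le cn\log n$. Apply Lemma 1 with $\theta=a$, $p=1/k$, $\mu=k^{-1/2}$ and $\Lambda=4/\beta$. Conditions (T1) and (T2) follow from Lemma 3(a) and (b), since $k^{-1/9}=o(\sqrt\beta)$. Condition (T3) is trivial with $E_i=\{a=a_i\}$. Finally, $\log(\mu/p)=\frac12\log k\ge C_1\Lambda$ if $c\le1/(8C_1)$. This gives the upper bound in part 1, and Proposition 1 gives the lower bound.

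Suppose that $k\ge Cn\log n$. We apply Lemma 2 with constant $v$. For $\theta=\sqrt n\,\zeta$ we have $\theta^\top a=x^\top\Psi\zeta$ and $s=s_v(\theta)=\|\Psi\zeta\|\ge\|\zeta\|/2$. With high probability, Lemma 3(b) holds for all $\mu\in\{1/k,\dots,1\}$. Taking $\mu=\mathbb P(|\theta^\top a|\ge1/2)$, we find

$$\sqrt\mu\le4s\big((3\mu)^{1/4}+\rho\big),\qquad\text{hence}\qquad\mu\le2^{14}s^4+64\rho^2s^2 .$$

Also $\mu=0$ if $s<1/(2\sqrt k)$. Together with Lemma 3(c), this shows that $\mathbb EK(\theta^\top a)\le\Omega(s)$ for

$$\Omega(u)=\Omega_0(u)+64K_0\rho^2\min\{u,R\}^2\,\mathbf 1\{u\ge1/(2\sqrt k)\}.$$

The added term has integral $O_\delta(\rho^2\log k)=O_\delta(1/C)+o(1)$ against $u^{-3}$. For large $C$, Lemma 2 proves part 2. □

## 5 Hardness of approximation

We build a polytope whose normals have projections with rare, large values if a given linear system is nearly satisfiable. If the system is far from satisfiable, a fourth-moment estimate makes such values negligible. A Gaussian matrix then takes care of the central part of every projection.

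### 5.1 Linear equations and their tensor powers

Consider systems of equations over $\mathbb F_2$ with three distinct unknowns each. Håstad [9] proved that, for every $\varepsilon_0\in(0,1/6]$, it is NP-hard to distinguish two cases. In the *yes case*, a fraction $1-\varepsilon_0$ of the equations can be satisfied. In the *no case*, at most a fraction $2/3$ can be satisfied.

Suppose there are $n_0$ unknowns. For an equation with coefficient vector $u=e_i+e_j+e_l$ and right hand side $b$, introduce seven planes in $\mathbb F_2^{n_0}\otimes\mathbb F_2^2$:

- the planes $\{0,e_i,e_j,e_i+e_j\}\otimes z$ and $\{0,e_i+e_j,e_l,u\}\otimes z$ for each nonzero $z\in\mathbb F_2^2$, with sign $+1$;
- the plane $u\otimes\mathbb F_2^2$, with sign $(-1)^b$.

Index all these planes by $e\in\mathcal C$, and call the indices *constraints*. Let $\gamma_e$ equal the sign of plane $e$ on its nonzero elements, and put $\gamma_e(0)=1$.

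Let $q\ge8$ be a power of two. Enlarge each plane to a space $U_e$ with $q$ elements by adjoining new coordinates of its own, and let $\gamma_e$ ignore these coordinates. The $q-4$ new elements are *private* to $e$. Write $W$ for the ambient space and $\mathcal X=\bigcup_eU_e$. An assignment $f:\mathcal X\to\{\pm1\}$ *satisfies* $e$ if $f\gamma_e$ is a character of $U_e$.

In the yes case, let $\pi$ be a good solution. Put $f(u'\otimes z)=(-1)^{\pi^\top u'}$ for $z\neq0$, again ignoring the new coordinates. This violates at most a fraction $\varepsilon_0$ of the constraints. Conversely, given $f$, define $(-1)^{\pi_i}=\prod_{z\ne0}f(e_i\otimes z)$. Multiplying the seven plane conditions shows that $\pi$ solves every equation whose seven constraints hold. In the no case, every $f$ therefore violates at least a fraction $1/21$ of the constraints.

Fix an integer $t$. Let $m$ be the least multiple of 4 for which $D=2^m\ge|\mathcal X|^{2t}$. Define

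$$V=W^t\oplus\mathbb F_2^m,\qquad\mathcal I=\mathcal X^t\times\mathbb F_2^m\subseteq V.$$

Vectors in $\mathbb R^{\mathcal I}$ have $|\mathcal X|^t\le\sqrt D$ blocks of length $D$. For $v\in\mathcal C^t$, put $U_v=U_{v_1}\oplus\dots\oplus U_{v_t}\oplus\mathbb F_2^m$, and let $\gamma_v$ be the product of the $\gamma_{v_j}$. There are at most $\sqrt D$ tuples $v$.

The dual space $A_v=U_v^*$ has $q^tD$ elements $\ell=(\ell_1,\dots,\ell_t,\ell_0)$. For $y\in\mathbb R^{\mathcal I}$, define

$$(F_vy)(\ell)=|A_v|^{-1/2}\sum_{\omega\in U_v}\gamma_v(\omega)y(\omega)(-1)^{\ell(\omega)} .$$

The map $F_v$ is an isometry on the coordinates in $U_v$.

**Lemma 4** *Given $q$ and $\tau,\kappa\in(0,1)$, there is $t$ such that the following holds in the no case for every $y$. Put $s_v=\|F_vy\|$, and call $v$ peaked if $\|F_vy\|_\infty\ge\tau s_v>0$. Then, for uniform $v$ and $\psi(u)=\min\{u,u^3\}$,*

$$\mathbb E_v\big[\min\{1,s_v^4\}\,\mathbf 1\{v\text{ peaked}\}\big]\le\kappa\,\mathbb E_v\psi(s_v).$$

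*Proof* First take $y'\in\mathbb R^{\mathcal X}$ with $y'(0)\ne0$. For each $e$, the $q$ numbers

$$\sum_{\chi\in U_e}\gamma_e(\chi)y'(\chi)(-1)^{\ell(\chi)},\qquad\ell\in U_e^*, \tag{9}$$

have mean $y'(0)$. Suppose that only one of them has modulus at least $|y'(0)|/2$. It then has the sign of $y'(0)$ and exceeds the sum of the other moduli. By Fourier inversion, the assignment $f=\operatorname{sign}(y'/y'(0))$, with $\operatorname{sign}0=1$, satisfies $e$. Hence, for at least a fraction $1/21$ of the constraints, two of the numbers (9) have modulus at least $|y'(0)|/2$.

Fix $z>0$ and put $\tau'=\tau/(4q)$. Call a position $j\in\{1,\dots,t\}$ *split at $v$* if $F_vy$ has two entries of modulus at least $\tau'z$ whose indices differ only in position $j$.

Let $v$ be peaked at $\ell$, with $s_v\in[z,2z)$. For each $j$, consider the $q-1$ entries whose indices differ from $\ell$ only in position $j$. For all but $(2q/\tau)^2$ positions, these entries have modulus at most $\tau s_v/(2q)$. For large $t$, this covers at least half of the positions. At each such position, the mean of these entries and the peak has modulus at least $2\tau'z$.

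As a function of $(v_j,\ell_j)$ alone, $(F_vy)(\ell)$ has the form (9). Choose $j$ uniformly, and resample $v_j$ to obtain $v'$. By the first paragraph, $j$ is split at $v'$ with probability at least $1/42$.

When $v$ is uniform, so is the pair $(v',j)$. Let $M\ge1$. If $s_{v'}\le Mz$, there are at most $(M/\tau')^2$ entries of modulus at least $\tau'z$, and thus at most $(M/\tau')^4$ split positions. It follows that

$$\begin{aligned}\tfrac1{42}\mathbb P\big(v\text{ peaked},\,s_v\in[z,2z)\big)&\le\mathbb P(s_v>Mz)+\frac{(M/\tau')^4}{t}\,\mathbb P(s_v\ge\tau'z)\\&\le\Big(\frac1M+\frac{M^4}{\tau'^7t}\Big)\mathbb E\psi(s_v/z).\end{aligned}$$

Multiply by $\min\{1,16z^4\}$ and sum over $z\in2^{\mathbb Z}$, using $\sum_z\min\{1,16z^4\}\psi(u/z)\le18\psi(u)$. The claim follows on choosing first $M$ and then $t$ large. □

### 5.2 Quadratic phases

Fix $N=2^d\ge4$. Draw a family $\mathcal H$ of $9Nm$ independent uniform linear maps $H:V\to\mathbb F_2^d$. Let $\bar H\in\mathbb F_2^{d\times m}$ be the restriction of $H$ to $\mathbb F_2^m$.

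**Lemma 5** *With high probability as $m\to\infty$:*

- (a) *Each nonzero $\omega\in\mathcal I+\mathcal I$ satisfies $H\omega=0$ for at most a fraction $2/N$ of the maps.*
- (b) *The rows of any twelve of the matrices $\bar H$ are linearly independent.*
- (c) *If $J_H$ are alternating $d\times d$ matrices, at least two of them nonzero, then $\sum_H\bar H^\top J_H\bar H$ has rank greater than 2.*

*Proof* By Chernoff's bound, (a) fails with probability at most $2^{3m}e^{-3m}$. Part (b) fails with probability at most $(9Nm)^{12}2^{12d-m}$.

For (c), suppose that $r$ of the $J_H$ are nonzero. If $r\le12$, their ranks add by (b). Otherwise select $r'=\min\{r,m/4\}$ of them. After a change of basis in $\mathbb F_2^d$, each selected term is $uw^\top+wu^\top$ plus a function of the other rows, where $u,w$ are independent and uniform. Condition on everything except the first halves of the vectors $u$ and the second halves of the vectors $w$. The upper right quarter of the sum becomes $PP'^\top$ plus a constant, with independent uniform $P,P'\in\mathbb F_2^{m/2\times r'}$.

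The matrix $P$ has rank at most $r'/2$ with probability at most $2^{r'-3mr'/16}$. For any $P$ of higher rank, $PP'^\top$ takes a given value with probability at most $2^{-mr'/4}$. For large $m$, these two bounds sum to at most $2^{-mr'/6}$. There are at most $2^{2m}$ possible quarters of rank at most 2. Since $r\le36Nr'$, there are $2^{O(r'\log m)}$ choices of $(J_H)$. As $r'\ge13$, the union bound tends to zero. □

Let $H_v=\{h^\top H|_{U_v}:h\in\mathbb F_2^d\}\subseteq A_v$. By (b), these subspaces have dimension $d$, and any four of them are independent.

**Lemma 6** *In randomized polynomial time one can construct sets $\mathcal Q_v\subseteq\{\pm1\}^{A_v}$ such that, with high probability, the following hold for all $v$.*

- (a) *On each coset of each $H_v$, every $x\in\mathcal Q_v$ agrees with a character up to sign.*
- (b) *For $x\in\mathcal Q_v$, the unit vector $w_{v,x}=|A_v|^{-1/2}F_v^\top x$ has squared norm $q^{-t}$ on each of the $q^t$ blocks in $U_v$.*
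- (c) *For uniform $x\in\mathcal Q_v$, we have $\mathbb Exx^\top=I$ and $\mathbb E(x^\top b)^4\le2(N+3)\|b\|^4$ for all $b$. If $\|b\|_\infty\le N^{-2}\|b\|$, then $\mathbb E(x^\top b)^4\le8\|b\|^4$.*

*Proof* Consider the alternating forms on $A_v$ that vanish on every $H_v\times H_v$. Suppose they all vanish at a linearly independent pair $g,g'$. By duality, $g\wedge g'\in\sum_H\bigwedge^2H_v$. Restrict this identity to $\mathbb F_2^m$, where its left side has rank at most 2. Lemma 5(b) and (c) show that only one summand is nonzero. Hence $g$ and $g'$ lie in a common $H_v$.

Draw $3\dim A_v$ of these forms at random. By a union bound, with high probability, for every $v$ each independent pair not in a common $H_v$ gives a nonzero value under some drawn form. Choose a quadratic form polarizing to each drawn form. These quadratic forms and the affine functions span a space of at most $2|A_v|^4$ polynomials $Q$. Every $x=(-1)^Q$ satisfies (a).

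Write $\langle\cdot,\cdot\rangle_Q$ for the polar form of $Q$. Keep $x$ in $\mathcal Q_v$ only if $\langle g,\cdot\rangle_Q\ne0$ for every nonzero $g\in A_v$ that vanishes on $\mathbb F_2^m$. For fixed $g\neq0$, the linear forms $\langle g,\cdot\rangle_Q$ have a common kernel of size at most $N$. Thus a uniform $Q$ gives the zero form with probability at most $N/|A_v|$. The fraction discarded is at most $q^tN/|A_v|=N/D\le1/2$.

For retained $x$ and each such $g$,

$$\sum_\omega w_{v,x}(\omega)^2(-1)^{g(\omega)}=\mathbb E_\ell\,x(\ell)x(\ell+g)=0.$$

Fourier inversion gives (b). The set $\mathcal Q_v$ is closed under multiplication by characters, so $\mathbb Exx^\top=I$.

We bound the fourth moment before discarding, which costs a factor of 2. Let $\|b\|=1$. The expectation of a product of four entries of $x$ vanishes in all but two cases. Either the indices pair up, or they are distinct, sum to zero and lie in one coset of some $H_v$. Write $\ell\sim\ell'$ if $\ell+\ell'$ is a nonzero element of some $H_v$. Using $2|b_1b_2b_3b_4|\le b_1^2b_2^2+b_3^2b_4^2$, we get

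$$\mathbb E(x^\top b)^4\le3+N\sum_{\ell\sim\ell'}b_\ell^2b_{\ell'}^2\le3+N .$$

Since any four of the $H_v$ are independent, two distinct points have at most $N$ common neighbors. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{\ell\sim\ell'}b_\ell^2b_{\ell'}^2\Big)^2\le\sum_\ell b_\ell^2\Big(\sum_{\ell'\sim\ell}b_{\ell'}^2\Big)^2\le(1+N)\|b\|_\infty^2 .$$

If $\|b\|_\infty\le N^{-2}$, the fourth moment before discarding is therefore at most 4. □

### 5.3 The polytope

*Proof of Theorem 1* The constants are chosen in the following order. None depends on the linear system.

1. Take $\delta\le1/30$ small relative to $\varepsilon$, and let $\sigma^2\le\delta^3$. This fixes $\eta,C_1,K_0,R$ and $\rho_0$. Take $q\ge1/\delta$.
2. Take a power $\beta$ of $1/4$ with $\sqrt\beta<\rho_0$, and then $\mu$ with $((3\mu)^{1/4}+\sqrt\beta)^2<(1+\eta)\beta$.
3. Take $N$ with $\log(\mu N)\ge4C_1/\beta$ and $8/(\beta N)\le\eta$.
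4. Take $t$ from Lemma 4 with $\tau=N^{-2}$ and $\kappa=\min\{1/2,\ \delta/(128(N+3)K_0)\}$.
5. Take $\varepsilon_0=\delta/t$ in Håstad's theorem.

Draw $\Psi$ as in Lemma 3, with one block for each element of $\mathcal X^t$. The dimension is $n=|\mathcal X|^t\beta D$. The normals of the polytope are

$$a_{v,x}=\beta^{-1/2}\Psi^\top w_{v,x},\qquad v\in\mathcal C^t,\ x\in\mathcal Q_v .$$

Let $a=a_{v,x}$ for uniform $v$ and uniform $x\in\mathcal Q_v$, and put $S=\sigma^2\mathbb Eaa^\top$.

By Lemma 6(b) and chi-squared concentration, with high probability each of the $q^t$ blocks supporting each $a_{v,x}$ has squared norm in $[1-\delta,1+\delta]\,q^{-t}$. Thus (5) holds, and (6) gives $B(S)=(1+O(\delta))\sigma^2$. The vectors $w_{v,x}$ span $\mathbb R^{\mathcal I}$ and $\Psi$ is injective, so $S\succ0$ and $\Xi$ is bounded.

The instance has polynomial size. To make it rational, round the entries of $\Psi$ to $D$ binary places. The errors in the proof of Lemma 3 are $o(D^{-1/9})$, so its conclusions survive this rounding, as do the norm estimates.

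*The no case.* For $\theta\in\mathbb R^n$, write $\theta=\sqrt{\beta q^tD}\,\zeta$ and $y=\Psi\zeta$. Then

$$\theta^\top a_{v,x}=x^\top F_vy,\qquad s_v(\theta)=\|F_vy\|=s_v .$$

For each $v$, apply Lemma 3(a) and (c) to the blocks in $U_v$ and the random vector $F_v^\top x$. With high probability, $\mathbb E_xK(x^\top F_vy)\le11K_0\rho R^2$ for all $v$ and $\theta$ with $s_v\le R/2$. We also have $K(z)\le K_0\min\{1,16z^4\}$. Lemma 6(c) therefore gives

$$\mathbb E_xK(x^\top F_vy)\le\Omega_0(s_v)+32(N+3)K_0\min\{1,s_v^4\}\,\mathbf 1\{v\text{ peaked}\}.$$

By Lemma 4, the average over $v$ is at most $\mathbb E\,\Omega(s_v)$, where $\Omega=\Omega_0+\frac\delta4\psi$. Since $\int_0^\infty\psi(u)u^{-3}\mathrm du=2$, Lemma 2 yields $L_1(S)\ge(1-23\delta)\sigma^2$.

*The yes case.* Before drawing $\Psi$, fix an assignment $f$ that violates at most a fraction $\varepsilon_0$ of the constraints. Extend it to $\mathcal I$ as the product over the $t$ positions. Call $v$ *good* if $f$ satisfies every $v_j$, and *bad* otherwise. At most a fraction $\delta$ of the tuples are bad.

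We apply Lemma 1 to the slabs with good $v$. Choose $H\in\mathcal H$, $g\in V^*$ and $\lambda\in\mathbb F_2^d$ independently and uniformly. Put $p=1/N$ and

$$\vartheta(\omega)=\sqrt N\,f(\omega)(-1)^{g(\omega)}\mathbf 1\{H\omega=\lambda\},\qquad\theta=\sqrt{p/\beta}\;\Psi^\top\vartheta .$$

Distinct characters are orthogonal, so $\mathbb E\vartheta\vartheta^\top=I$. Each block of $\vartheta$ has squared norm $D$, because $\bar H$ is surjective. Lemma 3(a) and (b) now give (T1) with $\Lambda=4/\beta$, and (T2). Our choice of $N$ ensures $\log(\mu/p)\ge C_1\Lambda$.

To check (T3), fix a good $v$ and $x\in\mathcal Q_v$. On $U_v$ we have $f\gamma_v=(-1)^{\ell_v}$ for some $\ell_v\in A_v$. For $y=\beta^{-1/2}\Psi\xi$, define two functions on $V^*$,

$$X(g)=x(g|_{U_v}+\ell_v),\qquad Y(g)=\sum_{\omega\in\mathcal I}f(\omega)y(\omega)(-1)^{g(\omega)} .$$

With $h$ uniform in $\mathbb F_2^d$, orthogonality of characters gives

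$$a_{v,x}^\top\xi=\mathbb E_g\,X(g)Y(g),\qquad\theta^\top\xi=\mathbb E_h(-1)^{h^\top\lambda}\,Y(g+h^\top H).$$

Let $E_{v,x}$ be the event that $X(g+h^\top H)=X(g)(-1)^{h^\top\lambda}$ for all $h$. By Lemma 6(a), exactly one $\lambda$ qualifies for each $(H,g)$. Hence this event has probability $p$ and is independent of $(H,g)$. On it,

$$X(g)\,\theta^\top\xi=\mathbb E_h(XY)(g+h^\top H).$$

The Fourier support of $XY$ lies in $\mathcal I+\mathcal I$. By Parseval's identity and Lemma 5(a),

$$\mathbb E\big[(X(g)\theta^\top\xi-a_{v,x}^\top\xi)^2\mid E_{v,x}\big]=\sum_{\omega\ne0}\widehat{XY}(\omega)^2\,\mathbb P_H(H\omega=0)\le\frac2N\|y\|^2\le\eta\|\xi\|^2 .$$

This proves (T3). Under any member of $\mathscr L_\alpha$ with mean zero and covariance $S$, some good slab is left with probability at most $(c_\alpha+\delta)\operatorname{Tr}S$.

It remains to treat bad $v$. Let $\Pi$ project onto those blocks of $\mathbb R^n$ whose index in $\mathcal X^t$ has a component private to a violated constraint. For good $v$ we have $\Pi a_{v,x}=0$, so $\operatorname{Tr}(\Pi S)\le2\delta\sigma^2$. For bad $v$, the block norms give $\|(I-\Pi)a_{v,x}\|^2\le8/q\le8\delta$. Leaving a bad slab therefore implies $8\|\Pi\xi\|^2\ge1$ or $32\delta\|\xi\|^2\ge1$. By Markov's inequality,

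$$L_\alpha(S)\le(c_\alpha+33\delta)\operatorname{Tr}S+16\delta\sigma^2\le(c_\alpha+O(\delta))\sigma^2 .$$

For small $\delta$, the two cases give the required gap. □

## 6 Discussion and extensions

*Adding star-unimodality:* Linear unimodality does not imply star-unimodality, so one might impose both. Theorems 1 and 2 remain true for the symmetric members of $\mathscr L_\alpha\cap\mathscr P_n$. The upper bounds are inherited. For the lower bounds, replace the symmetric vector $\xi$ constructed above by $c_n^{-1/2}U^{1/n}\xi$, with $U$ independent and uniform on $[0,1]$. The new vector is star-unimodal and remains in $\mathscr L_\alpha$. Its covariance changes by a factor tending to 1, and it keeps at least a fraction $n/(n+2)$ of the probability of leaving $\Xi$. Thus, adding unimodality of all projections to the tractable star-unimodal model of [14] makes it NP-hard, under randomized reductions, to approximate within any factor below $9/4$.

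*Limitations:* The reduction is randomized, and the degree of its polynomial running time depends on $\alpha$ and $\varepsilon$. Both theorems concern small tail probabilities and high dimensions, and we have not optimized the constants. Theorem 2 identifies the order of the transition, but not the value of $L_\alpha$ when $k/(n\log n)$ lies between $c$ and $C$.

## 7 Conclusion

Linear unimodality can recover Gauss's factor $4/9$ in high dimensions, and it can also give essentially nothing. For the random polytopes of Theorem 2, the number of facets decides between these outcomes. For general symmetric polytopes, deciding between them is NP-hard under randomized reductions. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the existing SDPs therefore have the best constant approximation ratio available in polynomial time on instances whose Chebyshev bound is at most $1/3$.

## References

1. Bedin, D.A.: Gauss inequality for star-unimodal random vectors: a direct proof and sharpness. arXiv:2612.28432 (2026)
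2. Bertsimas, D., Popescu, I.: Optimal inequalities in probability theory: a convex optimization approach. SIAM J. Optim. **15**(3), 780–804 (2005)
3. Bhattiprolu, V., Guruswami, V., Lee, E., Ren, X.: Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636
4. Briët, J., Regev, O., Saket, R.: Tight hardness of the non-commutative Grothendieck problem. Theory Comput. **13** (2017)
5. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I. North-Holland (2001)
6. Dharmadhikari, S., Joag-Dev, K.: Unimodality, Convexity, and Applications. Academic Press (1988)
7. Dharmadhikari, S.W., Jogdeo, K.: Multivariate unimodality. Ann. Statist. **4**(3), 607–613 (1976)
8. Guruswami, V., Raghavendra, P., Saket, R., Wu, Y.: Bypassing UGC from some optimal geometric inapproximability results. ACM Trans. Algorithms **12**(1) (2016)
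9. Håstad, J.: Some optimal inapproximability results. J. ACM **48**(4), 798–859 (2001)
10. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
11. Li, B., Jiang, R., Mathieu, J.L.: Ambiguous risk constraints with moment and unimodality information. Math. Program. **173**, 151–192 (2019)
12. Montanari, A., Zhou, K.: Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970 (2024)
13. Sato, K.: Lévy Processes and Infinitely Divisible Distributions. Cambridge University Press (1999)
14. Van Parys, B.P.G., Goulart, P.J., Kuhn, D.: Generalized Gauss inequalities via semidefinite programming. Math. Program. **156**, 271–302 (2016)
15. Van Parys, B.P.G., Goulart, P.J., Morari, M.: Distributionally robust expectation inequalities for structured distributions. Math. Program. **173**, 251–280 (2019)
16. Vandenberghe, L., Boyd, S., Comanor, K.: Generalized Chebyshev bounds via semidefinite programming. SIAM Rev. **49**(1), 52–64 (2007)
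17. Yu, Y.L., Li, Y., Schuurmans, D., Szepesvári, C.: A general projection property for distribution families. In: Advances in Neural Information Processing Systems, pp. 2232–2240 (2009)
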